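# How much uniform noise does compositional language need? A threshold for doubly stochastic channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional languages are known to be optimal in a signaling game whose channel confuses all symbols equally. We ask what happens when the noise has structure. We consider one-to-one languages for uniformly distributed features, with one symbol per feature and an alphabet whose size $d$ equals the number of values of a feature. The channel applies arbitrary doubly stochastic noise of rate $\varepsilon\le 1/2$, followed by uniform noise of rate $\eta$. For $d\ge4$, we show that the least $\eta$ guaranteeing that optimal languages are compositional, for every such channel and every number of features, is of order $\min(\varepsilon,\varepsilon^2\log d)$. It tends to exactly $2\varepsilon$ as $d\to\infty$. For bit-flipping noise on four symbols, we find the exact threshold.

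## 1. Introduction

A language is compositional when each part of a message is responsible for one part of its meaning. One explanation for this property is robustness: an error in one symbol then damages only one feature. Kuciński et al. (2020) made this precise in a signaling game. They proved that compositional languages maximize the expected number of correctly decoded features, provided that a corrupted symbol is replaced by a uniformly random other symbol.

Errors are seldom uniform, since similar signals are confused more often than dissimilar ones. The noise layer of Kuciński et al. (2020) accepts a general confusion matrix, and they list bit flipping as an alternative to uniform noise. Is it noise as such that favors compositionality, or only its uniform part? In the latter case, how large must that part be?

Structured noise can work against compositionality. Every error damages at least one feature, but a language can arrange for several errors to damage the same feature. For this reason, with two or more features and at least four symbols, no compositional language is optimal under bit flipping alone.

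Our main contribution is to determine how much uniform noise removes this effect. We treat one-to-one languages, uniformly distributed features and alphabets of size $d\ge4$. Against doubly stochastic noise of rate $\varepsilon\le1/2$, the worst-case requirement is of order $\min(\varepsilon,\varepsilon^2\log d)$. Thus, for weak noise, a vanishing fraction of the errors needs to be uniform. The guarantee does not depend on the number of features, so it covers long messages that contain many errors at once.

Section 2 reviews earlier work, Section 3 describes the model, and Section 4 states the results. Open questions are collected in Section 5. Appendix A contains the spectral tools, and Appendix B constructs languages that beat compositional ones. Appendices C and D prove optimality above the threshold.

## 2. Related work

Signaling games go back to Lewis (1969), and noise was proposed as a source of linguistic structure by Nowak & Krakauer (1999). The closest results are Lemma 1 of Kuciński et al. (2020) and Theorem 2 of Kuciński et al. (2021). The latter shows that compositional languages are the only optimal ones, for any loss that is strictly increasing in the number of wrong features. Both results concern the uniform channel, and they do not need uniformly distributed features. Their rearrangement arguments use the fact that transition probabilities depend only on Hamming distance. We know of no earlier optimality theorem in this game for other channels.

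In information theory, Gastpar et al. (2003) characterized when symbol-by-symbol transmission attains Shannon's limit. This requires an exact match between the channel and the distortion measure. Here the competitors are one-to-one languages, and no such match is needed.

Decoding one feature resembles extracting common randomness from correlated strings (Bogdanov & Mossel, 2011; Chan et al., 2012). Bounds for a single function do not settle our question, because one feature can be made very robust at the expense of the others.

Several ideas in the proofs are borrowed. Lemma 1 is a variant of the theorem of Friedgut et al. (2002), extended to larger alphabets by Alon et al. (2004). Lemma 2 applies the maximum principle of Fan (1949). The auxiliary Lemma 3 is a noisy form of the edge-isoperimetric inequality of Harper (1964). We prove it by induction on dimension in the style of Bobkov (1997), with pairs of sets as in De et al. (2013); see Durcik et al. (2026) for a recent use of such inductions. Adding noise to make entropy Lipschitz, as in Lemma 4, is an idea used by Polyanskiy & Wu (2016).

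## 3. Method

**Signaling game** There are $K$ features, each with values in $\mathcal A=\{0,\dots,d-1\}$, where $d\ge2$. A message consists of $K$ symbols from $\mathcal A$. A *language* is a bijection $l:\mathcal A^K\to\mathcal A^K$ from feature vectors to messages. The receiver decodes with $l^{-1}=(g_1,\dots,g_K)$.

The feature vector is uniformly distributed, and hence so is the sent message $S$. Each symbol $a$ is independently received as $b$ with probability $W_{ab}$, which produces a message $S'$. The expected reward is
$$R(l)=\sum_{i=1}^K\mathbb P\big(g_i(S')=g_i(S)\big),$$
and the *loss* is $K-R(l)$. A language is *optimal* if it maximizes $R$.

**Compositionality** A language is *compositional* if $g_i(s)=\pi_i(s_{\phi(i)})$ for permutations $\pi_i$ of $\mathcal A$ and a permutation $\phi$ of the positions. In this setting, these are the languages whose conflict count (Kuciński et al., 2020) is zero.

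**Noise** Let $P$ be a doubly stochastic $d\times d$ matrix, and let $J$ have all entries $1/d$. For $0\le\varepsilon\le1/2$ and $0\le\eta<1$, put
$$V=(1-\varepsilon)I+\varepsilon P,\qquad W=(1-\eta)V+\eta J. \tag{1}$$
A symbol is first passed through $P$ with probability $\varepsilon$, and then resampled uniformly with probability $\eta$. The uniform channel is the case $\varepsilon=0$. In *bit flipping*, $d=2^b$ and $P$ flips one uniformly chosen binary digit of the symbol. Throughout, $\log$ has base 2.

## 4. Results

**Bit flipping** For $d=4$, call a language *interleaved* if feature $i$ consists of the first bit of symbol $i$ and the second bit of symbol $i+1$, with indices taken cyclically. Table 1 shows the case $K=2$.

**Proposition 1.** *Consider bit flipping with $K\ge2$ and $0<\varepsilon\le1/2$.*

*(a) If $d=2^b\ge4$ and $\eta=0$, no compositional language is optimal.*

*(b) Let $d=4$. If $\eta>\varepsilon^2/(1-\varepsilon)^2$, the optimal languages are exactly the compositional ones. If $\eta<\varepsilon^2/(1-\varepsilon)^2$, the interleaved language is optimal and no compositional language is.*

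*Table 1.* An optimal language under bit flipping with $\varepsilon=0.1$, $\eta=0$. Its reward is $1.805$, against $1.8$ for a compositional language. Half of the 32 symbol occurrences are conflicts.

| | BOX | CYLINDER | ELLIPSOID | SPHERE |
|---|---|---|---|---|
| BLUE | 0,0 | 0,1 | 2,0 | 2,1 |
| CYAN | 1,0 | 1,1 | 3,0 | 3,1 |
| GRAY | 0,2 | 0,3 | 2,2 | 2,3 |
| GREEN | 1,2 | 1,3 | 3,2 | 3,3 |

**General noise** The following is our main result. The constant $C=10^8$ is not optimized.

**Theorem 1.** *Consider the game of Section 3 with channel (1).*

*(a) If $\eta>\min(2\varepsilon,\ C\varepsilon^2\log d)$, then for every doubly stochastic $P$ and every $K$, the optimal languages are exactly the compositional ones.*

*(b) If $d\ge4$, $\varepsilon>0$ and $\eta\le\frac1{100}\min(\varepsilon,\ \varepsilon^2\log d)$, then there is a symmetric $P$ such that, for every $K\ge\log d$, no compositional language is optimal.*

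*(c) For fixed $\eta<2\varepsilon$, the conclusion of (b) holds for all sufficiently large $d$.*

**Weak noise** If every confusion is possible, the channel already contains a uniform part. This gives a condition that does not involve $\eta$.

**Corollary 1.** *Let $P$ be doubly stochastic with $P_{ab}\ge p/d>0$ for all $a\ne b$, and let $0<t<p/(C\log d)$. For the channel $W=(1-t)I+tP$ and every $K$, the optimal languages are exactly the compositional ones.*

*Proof.* Since $p\le2$, we have $t<1/2$. Put $\eta=tp$. The matrix $(W-\eta J)/(1-\eta)$ is doubly stochastic, with diagonal entries at least $(1-t-\eta/d)/(1-\eta)\ge1-t$. So $W$ has the form (1) with $\varepsilon=t$, and $\eta>Ct^2\log d$. □

**Origin of the threshold** A feature with $d$ values can store the unreliable bits of $n\le\log d$ symbols. When $n\varepsilon\le1$, coinciding errors then save about $n^2\varepsilon^2$ in loss, while uniform noise costs about $n\eta$ more. Appendix B turns this into a construction.

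The harder task is to exclude all other languages. An expansion in $\varepsilon$ does not help when $K\gg1/\varepsilon$. Instead, we use entropy to show that the unreliable bits must be stored in the features, and isoperimetry to show that storing them causes loss. Very rare values carry much entropy at little loss. We limit their contribution by smoothing the entropy at a random scale.

## 5. Conclusions and future work

In the game studied here, noise alone does not guarantee that optimal languages are compositional. For doubly stochastic channels and $d\ge4$, the uniform component needed in the worst case has order $\min(\varepsilon,\varepsilon^2\log d)$.

The constants in Theorem 1(a) and (b) are far apart, and at the noise levels used in experiments only the bound $2\varepsilon$ in (a) is informative. It would be useful to close this gap. We have not treated channels that are not doubly stochastic, non-uniform features, or spare symbols. Our results also concern optima only, and it remains to be seen whether trained agents find languages like the one in Table 1.

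## A. Spectral setup

Write $\theta=1-\eta$, $\bar P=(P+P^\top)/2$ and $\omega=1-\operatorname{tr}(P)/d$. Every compositional language has loss
$$K\big(\eta(1-1/d)+\theta\varepsilon\omega\big). \tag{2}$$

Inner products are taken under the uniform distribution. Choose an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{d-1}$ of functions on $\mathcal A$ with $\bar P\chi_a=(1-\mu_a)\chi_a$. Then $\mu_0=0$ and $0\le\mu_a\le2$. For $\alpha\in\mathcal A^K$, let $|\alpha|$ be the number of nonzero entries, and define
$$\chi_\alpha(s)=\prod_j\chi_{\alpha_j}(s_j),\qquad \Pi_\alpha(t)=\prod_j(1-t\mu_{\alpha_j}).$$

Call $f:\mathcal A^K\to\mathcal A$ *balanced* if $f(S)$ is uniform. Each $g_i$ is balanced. For such $f$, put
$$w_\alpha(f)=\sum_v\langle\mathbf 1_{f=v},\chi_\alpha\rangle^2,\qquad \xi(f)=\sum_{|\alpha|\ge2}w_\alpha(f).$$
The weights sum to 1, and $w_0=1/d$. If a channel on messages has eigenvalue $\lambda_\alpha$ on each $\chi_\alpha$, it preserves the value of $f$ with probability $\sum_\alpha w_\alpha\lambda_\alpha$.

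Let $\mathcal H_T$ be spanned by the $\chi_\alpha$ with support $T$. Since $P$ preserves constants and mean-zero functions, these orthogonal spaces are invariant under $W^{\otimes K}$. On $\mathcal H_T$ it acts as $\theta^{|T|}V^{\otimes T}$. For $|T|=1$, its quadratic form is unchanged when $P$ is replaced by $\bar P$.

**Lemma 1.** *For every balanced $f$, there are a position $j$ and a permutation $\pi$ such that $\mathbb P(f(S)\ne\pi(S_j))\le68\,\xi(f)$.*

*Proof.* Let $b_j$ be the total weight of the $\alpha$ with support $\{j\}$. Put $b=\sum_jb_j$, so that $b+\xi=1-1/d$.

Split the positions into two groups and write $S=(x,y)$. Let $x',y'$ be independent copies of $x,y$. With $G=(\mathbf 1_{f=v})_v$, the vector
$$\Delta=G(x,y)-G(x',y)-G(x,y')+G(x',y')$$
satisfies $\mathbb E\|\Delta\|^2\le4\xi$, because only the $\alpha$ meeting both groups contribute. If $f(x,y)$ differs from both $f(x',y)$ and $f(x,y')$, then $\Delta$ is a nonzero integer vector with zero sum. So this event has probability at most $2\xi$.

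Put $u(y)=1-\max_v\mathbb P_{x'}(f(x',y)=v)$, and define $u'(x)$ symmetrically. Given $(x,y)$, the event has probability at least $u(y)u'(x)$. Hence $\mathbb Eu\cdot\mathbb Eu'\le2\xi$. Moreover,
$$\sum_{j\in\text{first group}}b_j\le\mathbb P\big(f(x,y)\ne f(x',y)\big)\le\mathbb E[1-(1-u)^2]\le2\,\mathbb Eu,$$
and likewise for the second group. The product of the two group sums is thus at most $8\xi$. Averaging over a uniformly random split gives
$$b\,(b-\max_jb_j)\le\sum_{j\ne j'}b_jb_{j'}\le32\xi.$$

Take $j$ with $b_j$ maximal. The matrix $Q_{av}=\mathbb P(f=v\mid S_j=a)$ is doubly stochastic, so it is an average of permutation matrices. Therefore some $\pi$ has
$$\frac1d\sum_aQ_{a\pi(a)}\ge\frac1d\sum_{a,v}Q_{av}^2=\frac1d+b_j.$$
Its error probability $\tau$ is at most $\xi+b-b_j$. Finally, $\tau/2\le(b+\xi)\tau\le b\xi+32\xi+\xi\le34\xi$. □

In particular, a language with $\xi(g_i)=0$ for all $i$ is compositional. The positions used by its features are distinct because the language is a bijection.

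**Lemma 2.** *Suppose that the quadratic form of $W^{\otimes K}$ is at most $\lambda^*\|\cdot\|^2$ on every $\mathcal H_T$ with $|T|\ge2$, where $\lambda^*<\min_{a\ne0}\theta(1-\varepsilon\mu_a)$. Then the optimal languages are exactly the compositional ones. In particular, this holds if $\eta>2\varepsilon$.*

*Proof.* For $\alpha\ne0$, put $u_\alpha=d\sum_iw_\alpha(g_i)$. The projection of $\chi_\alpha$ onto functions of $g_i$ has mean zero and squared norm $d\,w_\alpha(g_i)$. The $g_i(S)$ are independent, so Bessel's inequality gives
$$0\le u_\alpha\le1,\qquad\text{while}\qquad\sum_{\alpha\ne0}u_\alpha=K(d-1). \tag{3}$$
There are exactly $K(d-1)$ indices with $|\alpha|=1$. Hence $\sum_{|\alpha|\ge2}u_\alpha=\sum_{|\alpha|=1}(1-u_\alpha)$, and
$$d\,R(l)\le K+\sum_{|\alpha|=1}\big(u_\alpha\theta\Pi_\alpha(\varepsilon)+(1-u_\alpha)\lambda^*\big)\le K+\sum_{|\alpha|=1}\theta\Pi_\alpha(\varepsilon).$$
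Compositional languages attain this bound, and equality forces $\xi(g_i)=0$ for all $i$.

Since $\|V\|\le1$, the quadratic forms are always bounded by $\lambda^*=\theta^2$. If $\eta>2\varepsilon$, then $\theta^2<\theta(1-2\varepsilon)$. □

## B. Languages that beat compositional ones

*Proof of Proposition 1.* (a) Decode by exchanging the last bits of the first two symbols. Each of the first two features is then correct with probability
$$\Big(1-\frac{b-1}b\varepsilon\Big)\Big(1-\frac\varepsilon b\Big)>1-\varepsilon.$$
The remaining features are correct with probability $1-\varepsilon$.

(b) The eigenvalues of $W$ are $1,\lambda,\lambda,\lambda'$, where $\lambda=\theta(1-\varepsilon)$ and $\lambda'=\theta(1-2\varepsilon)\ge0$. The inequality $\lambda'>\lambda^2$ is equivalent to $\eta>\varepsilon^2/(1-\varepsilon)^2$. In that case Lemma 2 applies with $\lambda^*=\lambda^2$.

Suppose that $\lambda'<\lambda^2$. On mean-zero functions, $W^{\otimes K}$ has $2K$ eigenvalues equal to $\lambda$, and all the others are at most $\lambda^2$. By (3), $R(l)\le K(1+2\lambda+\lambda^2)/4$. Each bit survives with probability $(1+\lambda)/2$, so the interleaved language attains this bound. Compositional languages obtain only $K(1+2\lambda+\lambda')/4$. □

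*Proof of Theorem 1(b) and (c).* Let $P$ exchange the two symbols in each pair $\{2k,2k+1\}$. If $d$ is odd, it fixes the unpaired symbol $d-1$.

Fix an integer $n$ with $2\le n\le\log d$. Call $s_1$ *regular* if $s_1<2^n\lfloor d/2^n\rfloor$. We decode $s$ as follows. If $s_1$ is regular, then for each $j=2,\dots,n$ with $s_j$ paired, exchange the last binary digit of $s_j$ with the $j$th last digit of $s_1$. Leave everything else unchanged.

This map preserves regularity and pairedness, so it is an involution and defines a language. Features beyond the $n$th behave as in a compositional language, and we compare the first $n$.

(b) Take $n=\lfloor\min(\log d,1/\varepsilon)\rfloor\ge2$, and first apply only $V$. If $S_1$ is regular, all errors in the first $n$ positions affect only feature 1. When there are $E$ such errors, our language saves $(E-1)_+$ features. Otherwise the two languages lose equally.

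The symbol $S_1$ is regular with probability at least $1/2$. Given this, $E$ stochastically dominates a binomial variable with parameters $n$ and $p=4\varepsilon/5$. Since $np\le1$, the expected saving is at least
$$\tfrac12\big(np-1+(1-p)^n\big)\ge\tfrac12\Big(\tbinom n2p^2-\tbinom n3p^3\Big)\ge\tfrac8{75}n(n-1)\varepsilon^2.$$

Now add the uniform noise. Resampling position 1 changes at most $n$ features, and resampling any of positions $2,\dots,n$ changes at most two. So our loss grows by at most $3n\eta$. By (2), the compositional loss does not decrease.

Our language is therefore strictly better if $\eta<\frac8{225}(n-1)\varepsilon^2$. This follows from the assumption, because $n-1\ge\frac13\min(\log d,1/\varepsilon)$ and $8/675>1/100$.

(c) Fix $n$ with $(n-1)(1-\eta/2)>n(1-\varepsilon)$, and let $d\to\infty$. With probability $1-o(1)$, both $S_1$ and $S_1'$ are regular and the first $n$ symbols of both messages are paired. Feature $j\in\{2,\dots,n\}$ is then correct whenever position $j$ is not resampled and the $j$th last digit of $S_1$ survives.

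Our reward on the first $n$ features is thus at least $(n-1)\theta(1-\eta/2)-o(1)$. The compositional reward is $n\theta(1-\varepsilon)+o(1)$, which is smaller for large $d$. □

## C. An isoperimetric inequality

Throughout Appendices C and D, let $0<\beta\le0.004$ and define $\delta$ by $1-4\delta=e^{-\beta}$. Then $\delta\le0.001$ and $4/\beta\le1/\delta\le4.01/\beta$.

Let $X$ be uniform on a binary cube of any dimension, and let $Y$ be obtained by flipping each bit independently with probability $\delta$. For a set $A$ of measure $x$, the Fourier expansion gives the standard bound
$$\mathbb P(X\in A,\,Y\notin A)\ge2\delta x(1-x). \tag{4}$$
For small sets we need the leading term $\delta x\log(1/x)$ with its exact constant. Hypercontractivity would lose a factor $\ln2$.

**Lemma 3.** *If $A$ has measure $x=2^{-z}$, then $\mathbb P(X\in A,\,Y\notin A)\ge\frac14x(1-e^{-\beta z})$.*

*Proof.* Put $c=\beta/\ln2<0.01$ and $F(x)=\frac34x+\frac14x^{1+c}$. Let $h(u,v)=2uv/(u+v)$, with $h(0,0)=0$. Then
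$$h(u,v)\le2(1-t)^2u+2t^2v\quad\text{for all real }t. \tag{5}$$
For sets $A,B$ of measures $x,y$, write $\Sigma(A,B)=\mathbb P(X\in A,Y\in B)$, $u=F(x)$ and $v=F(y)$. We prove by induction on the dimension that
$$\Sigma(A,B)\le h(u,v).$$
The lemma is the case $A=B$. In dimension zero the claim is clear.

If $\max(u,v)\ge2\min(u,v)$, then $h(u,v)\ge\frac43\min(u,v)\ge\min(x,y)$, and we are done. Otherwise $a=v/(u+v)$ and $b=u/(u+v)$ lie in $[1/3,2/3]$. Writing $h=h(u,v)$, we have
$$ab\ge2/9,\qquad h=2a^2u+2b^2v=2au=2ab(u+v).$$

Encode the last bits of $X,Y$ as signs $\sigma,\sigma'$. Then $\Sigma(A,B)=\mathbb E\,\Sigma(A_\sigma,B_{\sigma'})$, where $A_\pm,B_\pm$ are the sections. Let $u_\pm,v_\pm$ be the values of $F$ at their measures. By exchanging $A$ and $B$, we may assume that
$$m:=\frac{u_++u_-}{2u}\ge\frac{v_++v_-}{2v}.$$
By relabeling the signs, we may assume that $A_\pm$ has measure $x(1\pm r)$ with $0\le r\le1$. Since $F(x)/x$ increases, $u_\pm=mu(1\pm r')$ for some $r'\in[r,1]$.

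*Bounding $m$.* We have
$$\tfrac12\big((1+r)^{1+c}+(1-r)^{1+c}\big)-1=\sum_{k\ge1}\binom{1+c}{2k}r^{2k}\le(2^c-1)\big(\tfrac34r^2+\tfrac14r^4\big).$$
Indeed, the coefficients are positive and sum to $2^c-1$, and the first is $c(1+c)/2\le\frac34c\ln2\le\frac34(2^c-1)$.

The number $m-1$ equals the left side divided by $3x^{-c}+1$. Since $x(1+r)\le1$, this denominator is at least $3(1+r)^c+1$. Also,
$$\frac{2^c-1}{3\cdot2^c+1}=\frac\delta{1-\delta},\qquad\frac{3\cdot2^c+1}{3(1+r)^c+1}\le\Big(\frac2{1+r}\Big)^c\le1+0.01(1-r).$$
Consequently,
$$m\le1+\frac\delta{1-\delta}\big(\tfrac34r^2+\tfrac14r^4\big)\big(1+0.01(1-r)\big). \tag{6}$$

*Case $r\le2/3$.* Put $\zeta=\sigma-(1-2\delta)\sigma'$ and $s=4\delta(1-\delta)$. Then
$$\mathbb E[\zeta\mid\sigma']=0,\qquad\mathbb E[\zeta^2\mid\sigma']=\mathbb E[\sigma\zeta]=s,\qquad\mathbb E[\sigma\zeta^2]=0.$$
Apply the induction hypothesis and (5) with $t=b+abr'\zeta$. This gives
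$$\Sigma(A,B)\le2mu\big(a^2+a^2b^2r'^2s-2a^2br'^2s\big)+2mv\big(b^2+a^2b^2r'^2s\big)=mh\,(1-ab\,s\,r'^2).$$
Here $ab\,s\,r'^2\ge0.88\,\delta r^2$, while (6) gives $m\le1+0.88\,\delta r^2$. Hence $\Sigma(A,B)\le h$.

*Case $r>2/3$.* Define $b_1>0$ by $(1-\delta)(b^2-b_1^2)=\frac23\delta$, so that $b_1\ge0.99b$. Apply the induction hypothesis and (5) with $t=b$ to $(A_+,B_+)$, and with $t=b_1$ to $(A_-,B_-)$. For the other pairs, use the trivial bounds $\Sigma(A_+,B_-)\le\frac43v_-$ and $\Sigma(A_-,B_+)\le\frac43u_-$. Collecting terms,
$$\Sigma(A,B)\le(1-\delta)\big(a^2(u_++u_-)+b^2(v_++v_-)\big)+\frac{4\delta u_-}{3(b+b_1)}.$$
Since $u_-=mh(1-r')/(2a)$ and $a(b+b_1)\ge0.44$, it follows that
$$\Sigma(A,B)\le mh\,(1-\delta)\big(1+1.6\,\delta(1-r)\big).$$
On $[2/3,1]$, convexity gives $\frac34r^2+\frac14r^4\le1-1.85(1-r)$. By (6), $m(1-\delta)\le1-1.8\,\delta(1-r)$. Again $\Sigma(A,B)\le h$. □

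## D. Optimality of compositional communication

We first represent the symmetrized noise by a random binary cube. For each position $j$, independently draw a pair $(C_j^0,C_j^1)$, equal to $(a,b)$ with probability $\bar P_{ab}/d$. The two symbols differ with probability $\omega$. Let $\mathcal C$ denote the collection of pairs.

With $X$ uniform on $\{0,1\}^K$, the message $S=(C_j^{X_j})_j$ is uniform. Since $\bar P$ is symmetric, flipping each bit of $X$ with probability $t$ amounts to sending $S$ through the channel $(1-t)I+t\bar P$. For balanced $f$, put $p_v(f)=\mathbb P(f(S)=v\mid\mathcal C)$.

Next we define a smoothed entropy. For $0<\kappa\le1/2$, let $q(x)=(1-\kappa)x+\kappa/d$ on $[0,1]$. Write
$$-q(x)\ln q(x)=(\text{affine function of }x)+N\varphi_\kappa(x),$$
where $\varphi_\kappa(0)=\varphi_\kappa(1)=0$ and $\varphi_\kappa(1/2)=1/2$. Then $N\varphi_\kappa''=-(1-\kappa)^2/q$. As $q\le1$, we get $N\ge(1-\kappa)^2/4\ge1/16$. We claim that
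$$\varphi_\kappa(x)\le\begin{cases}x\min\{\log(1/x),\ 8\ln(d/\kappa)\},&x\le1/2,\\ 2x(1-x),&x\ge1/2.\end{cases} \tag{7}$$

By concavity, $\varphi_\kappa(x)\le x\varphi_\kappa'(0)$, and
$$\varphi'_\kappa(0)\le\int_0^1|\varphi_\kappa''|\le\frac{(1-\kappa)\ln(d/\kappa)}N\le8\ln(d/\kappa).$$
The difference $U=\varphi_\kappa-x\log(1/x)$ vanishes at $0,\frac12,1$, and $xU''(x)$ decreases. So $U$ is convex to the left of some point and concave to its right. Together with the three zeros, this forces $U\le0$ on $[0,1/2]$. The difference $\varphi_\kappa-2x(1-x)$ has the same zeros and an increasing second derivative. The mirrored argument makes it nonpositive on $[1/2,1]$. This proves (7).

Finally, define
$$\Xi_\kappa(f)=\sum_{|\alpha|\ge2}w_\alpha(f)\big(1-(1-\kappa)^{|\alpha|-1}\big)\ \ge\ \kappa\,\xi(f).$$

**Lemma 4.** *For every language and every $0<\kappa\le1/2$,*
$$\sum_{i=1}^K\Big(\mathbb E\sum_v\varphi_\kappa(p_v(g_i))+2192\ln(d/\kappa)\,\Xi_\kappa(g_i)\Big)\ge K\omega.$$

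*Proof.* Obtain $\tilde S$ from $S$ by resampling each symbol uniformly with probability $\kappa$. For balanced $f$, put
$$Z_v(s)=\mathbb P(f(\tilde S)=v\mid S=s)-(1-\kappa)\mathbf 1_{f(s)=v}-\kappa/d.$$
Then $\sum_vZ_v=0$, and the spectral expansion gives $\mathbb EZ_{f(S)}(S)=-(1-\kappa)\Xi_\kappa(f)$.

Take $j$ and $\pi$ from Lemma 1, with error probability $\tau\le68\xi(f)$. Let $\tilde S^v$ be $\tilde S$ with its $j$th symbol replaced by $\pi^{-1}(v)$. Position $j$ is resampled to this symbol with probability $\kappa/d$. So, for $v\ne f(s)$, the negative part of $Z_v$ satisfies
$$Z_v(s)_-\le\frac\kappa d\,\mathbb P\big(f(\tilde S^v)\ne v\mid S=s\big).$$
Thus $B(s)=\sum_{v\ne f(s)}Z_v(s)_-$ has mean at most $\kappa\tau$. Since $Z_{f(s)}(s)\le B(s)$, the positive part of $Z_{f(S)}(S)$ also has mean at most $\kappa\tau$. Its negative part therefore has mean at most $\kappa\tau+\Xi_\kappa(f)$. Altogether,
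$$\mathbb E\sum_vZ_v(S)_+=\mathbb E\sum_vZ_v(S)_-\le2\kappa\tau+\Xi_\kappa(f)\le137\,\Xi_\kappa(f).$$

Given $\mathcal C$, the law of $f(\tilde S)$ is $\tilde p_v=q(p_v)+\mathbb E[Z_v(S)\mid\mathcal C]$. By Gibbs' inequality, its entropy in nats is at most $\sum_v\tilde p_v\ln(1/q(p_v))$. Each logarithm lies in $[0,\ln(d/\kappa)]$, so
$$H(f(\tilde S)\mid\mathcal C)\le c_0+N\,\mathbb E\sum_v\varphi_\kappa(p_v(f))+137\ln(d/\kappa)\,\Xi_\kappa(f).$$
Here $c_0$ is the sum of the affine terms, which depends only on $d$ and $\kappa$.

Given $\mathcal C$, the symbols of $\tilde S$ are independent, and each $S_j$ is either constant or uniform on two values. Hence $H(\tilde S\mid\mathcal C)=K(c_0+N\omega)$. Since the language is a bijection,
$$H(\tilde S\mid\mathcal C)\le\sum_iH(g_i(\tilde S)\mid\mathcal C).$$
Combine these relations, cancel $Kc_0$, and use $N\ge1/16$. □

The next lemma is a form of the statement that every error changes some feature. It holds at a positive noise level, whatever the length of the message. Put
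$$D_\alpha(t)=\frac{1-\Pi_\alpha(t)}t,\qquad L=8\ln(2d).$$
Note that $11\le L\le12\log d$.

**Lemma 5.** *Assume that $\beta L\le1$. For every language,*
$$\sum_{i=1}^K\sum_{\alpha\ne0}w_\alpha(g_i)\Big(D_\alpha(\delta)+\min\Big\{\frac{600}\beta,\ 2000(|\alpha|-1)\beta L\Big\}\Big)\ge K\omega.$$

*Proof.* Let $M$ be exponentially distributed with rate $\beta$, and put $\kappa=\frac12e^{-M/8}$. Then $8\ln(d/\kappa)=L+M$. We average Lemma 4 over $M$ and bound its two terms.

*The first term.* Put $\gamma=6\beta L$. We show that every subset $A$ of the cube, of measure $x$, satisfies
$$\mathbb E_M\varphi_\kappa(x)\le\frac{1+\gamma}\delta\,\mathbb P(X\in A,Y\notin A)-2\gamma x(1-x). \tag{8}$$
For $x=0$ this is trivial, and for $x\ge1/2$ it follows from (4) and (7). Let $x=2^{-z}$ with $z\ge1$. By (7) and Lemma 3, it suffices to prove
$$\mathbb E\min(z,L+M)\le(1+\gamma)\frac{1-e^{-\beta z}}{4\delta}-2\gamma(1-2^{-z}).$$
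Both sides equal 1 at $z=1$. The derivative of the left side is
$$\mathbb P(L+M>z)\le e^{\beta L}e^{-\beta z}\le(1+0.3\gamma)e^{-\beta z}.$$
We have $\beta\ge4\delta$, and $2^{1-z}\ln2\le0.7e^{-\beta z}$ for $z\ge1$. So the derivative of the right side is at least $(1+0.3\gamma)e^{-\beta z}$. This proves (8).

Given $\mathcal C$, apply (8) to the level sets of $f(S)$, viewed as a function of $X$. Note that $x(1-x)$ is the exit probability at flip rate $1/2$. Summing over $v$ and averaging over $\mathcal C$ gives
$$\mathbb E\sum_v\varphi_\kappa(p_v(f))\le\sum_{\alpha\ne0}w_\alpha(f)\Big(D_\alpha(\delta)+\gamma\big(D_\alpha(\delta)-D_\alpha(\tfrac12)\big)\Big).$$
Write $n=|\alpha|-1$. If $n=0$, then $D_\alpha$ is constant and the term with $\gamma$ vanishes. If $n\ge1$, then $D_\alpha(\frac12)\ge0$ and $D_\alpha(\delta)\le\min(1/\delta,4n)$. In both cases that term is at most $\min(25/\beta,\ 24n\beta L)$.

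*The second term.* The coefficient of $w_\alpha$ is at most $274\,\mathbb E[(L+M)\min(1,n\kappa)]$. We have $\mathbb E(L+M)\le2/\beta$, and
$$\mathbb E[(L+M)\kappa]\le\frac\beta2\int_0^\infty(L+m)e^{-m/8}\,dm=\beta(4L+32)\le7\beta L.$$
So this coefficient is at most $\min(548/\beta,\ 1918n\beta L)$. Adding the two bounds proves the lemma. □

*Proof of Theorem 1(a).* Lemma 2 covers $\eta>2\varepsilon$. Assume therefore that $C\varepsilon^2\log d<\eta\le2\varepsilon$, which implies $0<\varepsilon\log d<2/C$. Take $\beta=1200\varepsilon$. Then $\beta\le0.004$, $\beta L\le1$ and $\varepsilon/\delta\le0.004$.

We first remove the antisymmetric part of $P$. Let $\bar V=(1-\varepsilon)I+\varepsilon\bar P$, whose eigenvalues are at least $1-2\varepsilon$. We can write $V=\bar V^{1/2}(I+\Omega)\bar V^{1/2}$, where $\Omega$ is antisymmetric and $\|\Omega\|\le\varepsilon/(1-2\varepsilon)$. Thus
$$\|I+\Omega\|^2=1+\|\Omega\|^2\le1+2\varepsilon^2.$$
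For $k\ge2$, the quadratic form of $V^{\otimes k}$ is therefore at most $(1+2\varepsilon^2)^{k/2}\le(1+2\varepsilon^2)^{k-1}$ times that of $\bar V^{\otimes k}$. For $k=1$ the two forms agree.

Put $\theta_1=1-\eta/2$, so that $\theta(1+2\varepsilon^2)\le\theta_1$. Decomposing into the spaces $\mathcal H_T$, we obtain
$$K-R(l)\ge\sum_i\sum_{\alpha\ne0}w_\alpha(g_i)\big(1-\theta\,\theta_1^{|\alpha|-1}\Pi_\alpha(\varepsilon)\big). \tag{9}$$

On $[0,1/2]$, the function $\Pi_\alpha$ is a product of nonnegative, nonincreasing affine functions, so it is convex. Hence $\Pi_\alpha(\varepsilon)\le1-\varepsilon D_\alpha(\delta)$. With $n=|\alpha|-1$, this gives
$$1-\theta\,\theta_1^n\Pi_\alpha(\varepsilon)\ge\eta+\theta\varepsilon D_\alpha(\delta)+\theta(1-\theta_1^n)\big(1-\varepsilon D_\alpha(\delta)\big).$$
We have $\varepsilon D_\alpha(\delta)\le0.004$ and $1-\theta_1^n\ge(1-1/e)\min(1,n\eta/2)$. Therefore
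$$(1-\theta_1^n)\big(1-\varepsilon D_\alpha(\delta)\big)\ge\min(0.6,\ 0.3\,n\eta).$$
On the other hand, $\beta=1200\varepsilon$, $L\le12\log d$ and $\eta>C\varepsilon^2\log d$ give
$$\varepsilon\min\Big\{\frac{600}\beta,\ 2000n\beta L\Big\}\le\min(0.5,\ 0.29\,n\eta).$$

So the coefficient of $w_\alpha(g_i)$ in (9) is at least $\eta$ plus $\theta\varepsilon$ times its coefficient in Lemma 5. The inequality is strict when $|\alpha|\ge2$. By Lemma 5,
$$K-R(l)\ge K\eta(1-1/d)+K\theta\varepsilon\omega,$$
which is the compositional loss (2). Equality requires $\xi(g_i)=0$ for every $i$, and then the language is compositional by Lemma 1. □
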